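# Semiparametric analysis of failure time data with missing failure indicators in many small institutions

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Cox proportional hazards model is studied when causes of death are missing with probabilities that vary arbitrarily among institutions too small for these probabilities to be estimated. It is shown that two subjects per institution are necessary and sufficient for root-$n$ estimation of the regression parameter and the cumulative baseline hazard function. The estimators are of the Mantel–Haenszel type and are asymptotically normal for every configuration of institution sizes. All unbiased estimating functions are shown to be generated by cross-products formed from pairs of subjects, and an adaptive estimator that attains the semiparametric efficiency bound is constructed. Pairs still suffice when the missingness also follows a logistic regression on covariates, whereas under a probit regression the information vanishes for every fixed institution size. When the status of any subject may be missing, the information bound for homogeneous institutions is obtained in closed form.

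## 1. Introduction

Suppose that $n$ subjects are followed over the period $[0,1]$. For the $i$th subject, let $T_i^{(1)}$ be the time to death from the cause of interest, $T_i^{(2)}$ the time to death from other causes, $C_i\le 1$ the censoring time and $Z_i$ a $d\times1$ vector of covariates. Let $X_i$ be the smallest of the three times, and put $Y_i(t)=1_{(X_i\ge t)}$. Let $\delta_i$ indicate death, and let $\phi_i$ indicate that the death is from the cause of interest. Under the Cox model [8], $T_i^{(1)}$ has the hazard function

$$\lambda(t\mid Z_i)=e^{\beta_0'Z_i}\lambda_0(t). \tag{1.1}$$

The parameters of interest are $\beta_0$ and $\Lambda_0(t)=\int_0^t\lambda_0(s)ds$.

Gijbels, Lin and Ying [10] consider two ways in which failure indicators go missing. Under Type I missingness, the status of any subject may be unknown. Under Type II missingness, it is always known whether a subject died, but the cause may not be. In the latter case, let $\xi_i$ indicate whether the cause is ascertained, or would have been had the subject died. The observations are $O_i=(Z_i,X_i,\delta_i,\delta_i\xi_i,\delta_i\xi_i\phi_i)$, and $N_i^*(t)=\delta_i\xi_i\phi_i1_{(X_i\le t)}$ counts the known failures.

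When the $\xi_i$ are completely random with a common mean $\tau$, the basic estimators of [10] solve

$$\sum_{i}\int_0^1\left\{Z_i-\frac{\sum_lY_l(t)e^{\beta'Z_l}Z_l}{\sum_lY_l(t)e^{\beta'Z_l}}\right\}dN_i^*(t)=0,\qquad 
d\Lambda(t)=\frac{\sum_idN_i^*(t)}{\hat\tau\sum_iY_i(t)e^{\beta'Z_i}}, \tag{1.2}$$

where $\hat\tau$ is the proportion of deaths with a known cause. These are then improved by means of a second estimating function.

Section 5 of [10] points out that $\tau$ may differ among institutions. It suggests stratification, provided that every subject's probability can be estimated consistently. We ask what can be done when this proviso fails.

**Example 1.** (Type II missingness). A cohort is recruited through hundreds of medical practices. The practices differ in their patients, in their losses to follow-up and in how diligently they establish causes of death. Most practices see only a few deaths, and many see no death of known cause.

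**Example 2.** (Type I missingness). Failed series systems are returned to many depots. Each depot receives a few systems and diagnoses a random subset at its own rate. The life of the competing component depends on local conditions.

The obvious remedies are inadequate.

- Pooling is inconsistent. If a binary covariate is constant within institutions and determines $\tau$, the first equation of (1.2) estimates $\beta_0$ plus the log ratio of the two probabilities.
- Stratifying that equation is valid, but it says nothing about $\Lambda_0$ or about institution-level covariates.
- Weighting each known failure by the reciprocal of its institution's observed proportion is also inconsistent. Take pairs of subjects followed until time 1, with no covariates and no other cause of death. The weighted Nelson–Aalen estimator then converges to $\tau\{1+(1-\tau)F(1)\}\Lambda_0(t)$, where $F=1-e^{-\Lambda_0}$.

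Other work on missing causes of failure relies on a model for the cause of death or for the missingness; see [3, 9, 11], and [21] for clustered data. These models do not allow an unrestricted effect for each small institution. General information calculations for independent subjects are given in [17, 19].

The closest work is on cluster-specific nonresponse in surveys. Skinner and D'Arrigo [20] show that marginal weights and predicted random effects are both biased for small clusters, and they propose weights from conditional logistic regression; see also [13]. There the response indicator is seen for every sampled unit. Under Type II missingness it is seen only for those who die, so that conditioning on the number of respondents means conditioning on the outcome. We know of no consistent estimator of $\Lambda_0$, and no efficiency theory, for Example 1.

This paper shows that the missing probabilities need not be estimated at all. In the next section, we eliminate them by cross-multiplication within pairs, in the spirit of Mantel and Haenszel [16]. Section 3 shows that nothing is identified with one subject per institution and that pairs generate all unbiased estimating functions. This leads to an efficient estimator. Section 4 gives an explicit bound under Type I missingness, and Section 5 contains some discussion.

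## 2. Cox regression and cumulative hazard function estimation under Type II missingness

Let $U_i=T_i^{(2)}\wedge C_i$, $\epsilon_i=1_{(T_i^{(2)}<C_i)}$ and $\omega_i=(Z_i,U_i,\epsilon_i)$. We assume that, given all the $\omega_i$ and $\xi_i$, the $T_i^{(1)}$ are independent and follow (1.1). Two sampling schemes are considered.

**(F)** *Fixed effects.* The $\omega_i$ are arbitrary constants, and the institution sizes $n_j\ge2$ are arbitrary. The $\xi_i$ are independent, with mean $\tau_j\in[0,1]$ in the $j$th institution.

**(R)** *Random effects.* There are $J$ independent and identically distributed institutions of fixed size $k$. The joint law of $(\omega_i,\xi_i)_{i\le k}$ is arbitrary, except that $(\xi_1,\ldots,\xi_k)$ is exchangeable given $(\omega_1,\ldots,\omega_k)$. In this section $k\ge2$.

Under either scheme, the law of the data may change with $n$.

For distinct subjects $i$ and $l$ of the same institution, define

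$$M_{il}(t)=\delta_lN_i^*(t)-\delta_l\xi_l\int_0^tY_i(s)e^{\beta_0'Z_i}d\Lambda_0(s).$$

Given the $\omega$'s and $\xi$'s, its expectation is $(\xi_i-\xi_l)E(\delta_l\mid\omega_l)\Pr(T_i^{(1)}\le t\wedge U_i\mid\omega_i)$. Hence

$$E\{M_{il}(t)\mid\text{all the }\omega\text{'s}\}=0. \tag{2.1}$$

Averaging over the other members $l$ of the institution gives the weights

$$u_i=\frac{1}{n_j-1}\sum_{l\ne i}\delta_l,\qquad v_i=\frac1{n_j-1}\sum_{l\ne i}\delta_l\xi_l$$

and the zero-mean processes $M_i(t)=u_iN_i^*(t)-v_i\int_0^tY_ie^{\beta_0'Z_i}d\Lambda_0$. Thus a failure is weighted by the number of *other* deaths in its institution, and exposure by the number of those whose cause is known.

Let $S^{(r)}(\beta,t)=n^{-1}\sum_iv_iY_i(t)e^{\beta'Z_i}Z_i^{\otimes r}$ and $\bar Z=S^{(1)}/S^{(0)}$. We define $\hat\beta$ as the root of

$$S(\beta)=\sum_i\int_0^1\{Z_i-\bar Z(\beta,t)\}u_i\,dN_i^*(t),$$

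which is the gradient of a concave function, and we set

$$\hat\Lambda(t)=\int_0^t\frac{\sum_iu_i\,dN_i^*(s)}{nS^{(0)}(\hat\beta,s)}.$$

Write $s^{(r)}(t)=ES^{(r)}(\beta_0,t)$, $\bar z=s^{(1)}/s^{(0)}$ and $V_n=\int_0^1(s^{(2)}-s^{(0)}\bar z^{\otimes2})d\Lambda_0$.

*Boundedness condition.* There is a constant $K$ such that $|Z_i|$, $|\beta_0|$ and $\lambda_0$ are at most $K$, $s^{(0)}(1)\ge K^{-1}$ and $V_n\ge K^{-1}I$.

Let $e=\{i,l\}$ range over the pairs within institutions, and put $c_e=1/(n_j-1)$. Call two pairs *linked*, written $e\sim\tilde e$, if they share a subject under (F), or belong to the same institution under (R). Every pair is linked to itself. Define

$$h_e=\int_0^1(Z_i-\bar z)dM_{il}+\int_0^1(Z_l-\bar z)dM_{li},\qquad\Gamma_n=n^{-1}\operatorname{Var}\sum_ec_eh_e.$$

Let $\hat h_e$ be $h_e$ with $\hat\beta$, $\hat\Lambda$ and $\bar Z(\hat\beta,\cdot)$ substituted.

**Theorem 2.1.** *Assume (F) or (R) and the boundedness condition.*

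(i) *Uniformly in $t\in[0,1]$,*

$$n^{1/2}(\hat\beta-\beta_0)=V_n^{-1}n^{-1/2}\sum_i\int_0^1(Z_i-\bar z)dM_i+o_p(1), \tag{2.2}$$

$$n^{1/2}\{\hat\Lambda(t)-\Lambda_0(t)\}=n^{-1/2}\sum_i\int_0^t\frac{dM_i}{s^{(0)}}-\left(\int_0^t\bar z\,d\Lambda_0\right)'n^{1/2}(\hat\beta-\beta_0)+o_p(1). \tag{2.3}$$

*The process (2.3) is asymptotically equicontinuous. It converges weakly to a zero-mean Gaussian process whenever the covariance function of its linear approximation converges.*

(ii) *The eigenvalues of $\Gamma_n$ are bounded away from $0$ and $\infty$, and*

$$\Gamma_n^{-1/2}V_n\,n^{1/2}(\hat\beta-\beta_0)\xrightarrow{d}\mathcal N(0,I).$$

*Moreover, $-n^{-1}\partial S(\hat\beta)/\partial\beta=V_n+o_p(1)$ and $n^{-1}\sum_{e\sim\tilde e}c_ec_{\tilde e}\hat h_e\hat h_{\tilde e}'=\Gamma_n+o_p(1)$.*

**Remarks.** (1) No lower bound on the individual $\tau_j$ is required, and the covariates may be constant within institutions. With a single large institution, the weights are nearly constant and the method is essentially (1.2).

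(2) Under (F), one variance estimator serves for matched pairs, for a few large institutions and for any mixture of sizes. In this it resembles the estimator of [18] for the Mantel–Haenszel odds ratio. Its form is that of the dyadic estimator in [2].

*Proof of Theorem 2.1.* Below, $C$ denotes constants that do not depend on $n$. By Lemma 1 at the end of the section, $S^{(r)}(\beta_0,t)$ has variance $O(n^{-1})$. Each component is a difference of bounded monotone functions of $t$. The Glivenko–Cantelli argument therefore gives $\sup_t|S^{(r)}(\beta_0,t)-s^{(r)}(t)|=o_p(1)$. We may work on the event $S^{(0)}(\beta_0,1)\ge(2K)^{-1}$, on which all the ratios below are bounded and of bounded variation.

Put $\mathbb M=n^{-1/2}\sum_iM_i=n^{-1/2}\sum_ec_e(M_{il}+M_{li})$. Since $E|M_{il}(t)-M_{il}(s)|\le C|t-s|$, Lemma 1 yields

$$E|\mathbb M(t)-\mathbb M(s)|^4\le C\{(t-s)^2+n^{-1}|t-s|\}.$$

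By Kolmogorov's criterion, the linear interpolant of $\mathbb M$ on the grid $\{0,1/n,\ldots,1\}$ is tight in $C[0,1]$. The function $\mathbb M(t)+Cn^{1/2}t$ is nondecreasing for a suitable $C$. Hence $\mathbb M$ differs from its interpolant by at most its largest grid increment plus $O(n^{-1/2})$. The fourth moment of that increment is $O(n^{-1})$, so $\mathbb M$ is asymptotically equicontinuous.

It follows, as in [15], that

$$\sup_t\left|\int_0^tH_n\,d\mathbb M\right|=o_p(1) \tag{2.4}$$

whenever $\sup|H_n|=o_p(1)$ and $H_n$ has total variation $O_p(1)$. To see this, approximate $\mathbb M$ uniformly by a polygon with a fixed number of knots and integrate the difference by parts.

By the definition of $\bar Z$ and by (2.4),

$$S(\beta_0)=\sum_i\int_0^1\{Z_i-\bar Z(\beta_0,t)\}dM_i(t)=\sum_ec_eh_e+o_p(n^{1/2}).$$

Note that $n^{-1}\sum_iu_idN_i^*=S^{(0)}(\beta_0,\cdot)d\Lambda_0+n^{-1/2}d\mathbb M$. Therefore $-n^{-1}\partial S/\partial\beta$ equals $V_n+o_p(1)$ at $\beta_0$. It is Lipschitz in $\beta$ with a bounded constant. As in [1], concavity and a Taylor expansion now show that the root exists and is unique with probability tending to one, and that (2.2) holds.

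If $\hat\beta$ is replaced by $\beta_0$ in $\hat\Lambda(t)$, the error is exactly $n^{-1/2}\int_0^td\mathbb M/S^{(0)}$. The derivative with respect to $\beta$ is $-\int_0^t\bar z\,d\Lambda_0+o_p(1)$, uniformly in $t$ and in shrinking neighbourhoods of $\beta_0$. With (2.4), this gives (2.3). Equicontinuity follows by integration by parts.

Every linear combination of the leading terms is $n^{-1/2}$ times a zero-mean sum of the kind treated in Lemma 1. Its cumulants of order $r\ge3$ are $O(n^{1-r/2})$, which gives the Gaussian limits.

Lemma 1 also bounds $\Gamma_n$ from above. For the lower bound, consider the full-data score for $\beta$, whose variance is at most $nK^2I$. Differentiating (2.1) with respect to $\beta$ shows that its covariance with $\sum_ec_eh_e$ is $nV_n$. By the Cauchy–Schwarz inequality, $\Gamma_n\ge K^{-4}I$.

Finally, part (i) and integration by parts give $\max_e|\hat h_e-h_e|=o_p(1)$. Since $\sum_{e\sim\tilde e}c_ec_{\tilde e}=O(n)$, the last assertion follows from the second part of Lemma 1. □

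The missingness may also depend on the subject's own covariates and time of death. In scheme (F), suppose instead that, given all the times, the $\xi_i$ of the deceased are independent with

$$\operatorname{logit}\Pr(\xi_i=1)=\alpha_j+\theta_0'W_i. \tag{2.5}$$

Here $W_i$ is a known bounded function of $(Z_i,X_i)$, and the $\alpha_j$ are arbitrary. Define

$$u_i(\theta)=\frac1{n_j-1}\sum_{l\ne i}\delta_l\left\{\xi_le^{-\theta'W_l}+(1-\xi_l)e^{-\theta'W_i}\right\},\qquad v_i(\theta)=\frac1{n_j-1}\sum_{l\ne i}\delta_l\xi_le^{-\theta'W_l}.$$

Following [14], let $\hat\theta$ maximize the pairwise conditional log-likelihood

$$\ell(\theta)=-\sum_ec_e\delta_i\delta_l|\xi_i-\xi_l|\log\left[1+\exp\{-(\xi_i-\xi_l)\theta'(W_i-W_l)\}\right].$$

Let $M_i$ be defined with the weights at $\theta_0$, and let $\dot M_i=\partial M_i/\partial\theta'$.

**Theorem 2.2.** *Assume (2.5) and the boundedness condition for the weights at $\theta_0$. Suppose also that $|\theta_0|\le K$ and $H=-n^{-1}E\,\partial^2\ell(\theta_0)/\partial\theta^2\ge K^{-1}I$. Then*

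$$n^{1/2}(\hat\theta-\theta_0)=H^{-1}n^{-1/2}\,\partial\ell(\theta_0)/\partial\theta+o_p(1).$$

*The estimators computed with the weights at $\hat\theta$ satisfy (2.2) and (2.3), with $M_i$ replaced by $M_i+(E\dot M_i)(\hat\theta-\theta_0)$. In particular, they are root-$n$ consistent, and they have Gaussian limits whenever the covariances of their linear approximations converge.*

*Proof.* Write $\pi_i$ for the probability in (2.5). Then $\pi_le^{-\theta_0'W_l}=e^{\alpha_j}(1-\pi_l)$ and $\pi_i(e^{\alpha_j}+e^{-\theta_0'W_i})=e^{\alpha_j}$. Consequently, given the times and given that subject $i$ died, the $l$th summands of $\xi_iu_i(\theta_0)$ and of $v_i(\theta_0)$ have the same expectation $\delta_le^{\alpha_j}(1-\pi_l)$. This quantity is independent of $T_i^{(1)}$, so (2.1) continues to hold. The proof of Theorem 2.1 therefore applies to the weights at $\theta_0$.

The function $\ell$ is concave and has third derivatives of order $n$. Its score at $\theta_0$ is a sum of bounded zero-mean functions of pairs. Lemma 1 gives the expansion of $\hat\theta$.

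For every $\theta$, the function $S(\beta_0)$ equals $\sum_i\int(Z_i-\bar Z)dM_i$, and the error of the hazard estimator at $\beta_0$ equals $\sum_i\int_0^tdM_i/(nS^{(0)})$. Differentiate these identities with respect to $\theta$. The terms in which the derivative falls on $\bar Z$ or $S^{(0)}$ are integrals against $\mathbb M$, and are smaller than the others by a factor $n^{-1/2}$. In the remaining terms, $\dot M_i$ may be replaced by its expectation, by the uniform law of large numbers used above. The second derivatives of $n^{-1}S$ and $\hat\Lambda$ in $(\beta,\theta)$ are bounded near the true values. A Taylor expansion completes the proof. □

The following lemma uses the cumulant method of [12].

**Lemma 1.** *Let $x_e$ be uniformly bounded functions of the data of the pairs $e$. For $r\ge2$, the $r$th cumulant of $\sum_ec_ex_e$ is at most $C_rn\max_eE|x_e|$ in absolute value. If $Ex_e=0$ for all $e$, then $\sum_{e\sim\tilde e}c_ec_{\tilde e}x_ex_{\tilde e}$ has mean $\operatorname{Var}\sum_ec_ex_e$ and variance $O(n)$.*

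*Proof.* Two collections of pairs with no link between them are independent. Thus the joint cumulant of $x_{e_1},\ldots,x_{e_r}$ vanishes unless $e_1,\ldots,e_r$ are connected by links. It is always bounded by a constant times $E|x_{e_1}|$.

We have $\sum_ec_e=n/2$ and $\sum_{\tilde e\sim e}c_{\tilde e}\le b$, where $b=2$ under (F) and $b=k/2$ under (R). A connected $r$-tuple can be ordered so that each member after the first is linked to an earlier one. The connected tuples therefore have total weight at most $r!(r-1)!\,b^{r-1}n/2$. This proves the first assertion.

For the second, the mean is immediate, and only connected quadruples contribute to the variance. □

## 3. Identifiability and efficient estimation under Type II missingness

We now work under scheme (R), allowing $k=1$. Let $\nu$ be a probability measure on a bounded subset of $\mathbb R^d$ that is not concentrated on a hyperplane. On the values of $(U,\epsilon)$, take Lebesgue measure on $(0,1)\times\{0,1\}$ plus a unit mass at $(1,0)$, which represents the end of the study. Let $\mu$ be the product of $\nu$ with this measure.

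Let $g$ be the density of $(\omega_i,\xi_i)_{i\le k}$ with respect to $\mu$ and counting measure in each coordinate. Call a function of these variables *exchangeable* if it depends on the $\xi_i$ only through their sum. The model consists of the triples $(\beta_0,\lambda_0,g)$ in which $g$ is exchangeable and both $\lambda_0$ and $g$ are bounded away from $0$ and $\infty$. We call such triples *regular*. For $k\ge2$ they satisfy the boundedness condition.

Let $L_0^2$ be the space of square-integrable zero-mean functions of the data of one institution. Let $\mathcal T_g\subset L_0^2$ be the closure of the scores of the paths $g+\eta h$, where $h$ is bounded and exchangeable and has integral zero.

**Theorem 3.1.** *Let $k=1$ and let $(\beta_0,\lambda_0,g)$ be regular. For every $\beta$ near $\beta_0$ and every function $\gamma$ near $0$ in $C^1[0,1]$, there is a regular triple $(\beta,e^\gamma\lambda_0,\tilde g)$ that gives the same distribution of the observations.*

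To describe the case $k\ge2$, let $\varphi=(\varphi_1,\varphi_2)$ be a pair of bounded functions of $(z,t)$. For a single subject, put

$$P_\varphi=\delta\xi\{\phi\,\varphi_1(Z,X)+\varphi_2(Z,X)\},\qquad Q_\varphi=\int_0^X\varphi_1(Z,t)e^{\beta'Z}d\Lambda(t)+\delta\varphi_2(Z,X).$$

A *cross-product* is a function of the form

$$m=\{P_\varphi(O_i)Q_\chi(O_l)-Q_\varphi(O_i)P_\chi(O_l)\}\,c,\qquad i\ne l, \tag{3.1}$$

where $c$ is a bounded function of the observations on the other $k-2$ subjects.

At the true $(\beta,\Lambda)$, we have $E(P_\varphi\mid\omega,\xi)=\xi E(Q_\varphi\mid\omega)$. The conditional mean of $m$ is therefore antisymmetric in $(\xi_i,\xi_l)$, and $Em=0$ for every $g$. The choice $\varphi=(\kappa,0)$, $\chi=(0,1)$, $c=1$ gives $\int\kappa\,dM_{il}$. Let $\mathcal C$ be the closed linear span in $L_0^2$ of the cross-products at the true parameter.

**Theorem 3.2.** *At every regular triple, $\mathcal C$ is the orthogonal complement of $\mathcal T_g$ in $L^2_0$. In particular, every square-integrable estimating function that is unbiased for all $g$ belongs to $\mathcal C$.*

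This result allows us to construct an efficient estimator. List as $m_1,m_2,\ldots$ the cross-products in which

- $\varphi$ and $\chi$ each have one component equal to a monomial in $(z,t)$ and the other equal to zero, and
- $c$ is a monomial in the covariates and observation times, multiplied by an indicator of the observed statuses.

Their span is dense in $\mathcal C$, whatever $\nu$ is.

By Theorem 2.1, the influence functions per institution of $\hat\beta$ and of $\int\kappa\,d\hat\Lambda$, for $\kappa$ of bounded variation, are

$$\psi=(kV)^{-1}\sum_{i=1}^k\int_0^1(Z_i-\bar z)dM_i,\qquad\zeta(\kappa)=\frac1k\sum_{i=1}^k\int_0^1\frac{\kappa\,dM_i}{s^{(0)}}-\left(\int_0^1\kappa\bar z\,d\Lambda_0\right)'\psi,$$

where $V=V_n$. Each cross-product is affine in $\Lambda$, say $m=m^\circ+\int\kappa_m\,d\Lambda$. Put $\dot m=E\,\partial m/\partial\beta$, $\bar\kappa_m=E\kappa_m$ and

$$\tilde m=m+\dot m'\psi+\zeta(\bar\kappa_m).$$

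Let $\mathbf m=(m_1,\ldots,m_r)'$ and

$$D_r=E(\psi\tilde{\mathbf m}')\{E(\tilde{\mathbf m}\tilde{\mathbf m}')+r^{-1}I\}^{-1}.$$

Obtain $\hat D_r$ by substituting $(\hat\beta,\hat\Lambda)$ and replacing expectations by averages over institutions. Define

$$\hat\beta_r=\hat\beta-\hat D_r\,J^{-1}\sum_{j=1}^J\mathbf m_j(\hat\beta,\hat\Lambda), \tag{3.2}$$

where $\mathbf m_j$ is evaluated at the data of the $j$th institution. Define $\hat\Lambda_r(t)$ in the same way, with $\zeta(1_{[0,t]})$ in place of $\psi$.

**Theorem 3.3.** *Let $k\ge2$. There is a sequence $r(J)\to\infty$, not depending on the law of the data, with the following property. At every regular triple, $\hat\beta_{r(J)}$ and $\hat\Lambda_{r(J)}(t)$ are asymptotically linear with the efficient influence functions for $\beta_0$ and $\Lambda_0(t)$.*

**Remarks.** (1) Efficiency is meant in the sense of [4]. No smoothness of $g$ or $\lambda_0$ is needed, and the subjects of an institution may be dependent through their $\omega_i$.

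(2) Formula (3.2) plays the role of the adaptive combination in [10]. The use of a growing list of moments is familiar from [6], and the search for moments free of fixed effects from [5]. What makes the present list sufficient is Theorem 3.2.

(3) Suppose that the $\xi_i$ are independent given the $\omega$'s and a random probability $\tau$. Suppose also that the matrix $\{E(\tau^{a+b}\mid\omega_1,\ldots,\omega_k)\}_{0\le a,b\le k}$ is uniformly nonsingular. Tilting the law of $(\tau,\omega_1,\ldots,\omega_k)$ by polynomials in $\tau$ then produces every bounded exchangeable $h$. Hence this narrower model has the same efficiency bound.

The next result shows that the logistic form of (2.5) is more than a convenience. It parallels the theorem of Chamberlain [7] for the slope in a binary panel. Here, however, that slope is known, and it is the Cox parameter that loses its information.

**Theorem 3.4.** *In scheme (R), suppose instead that the $\xi_i$ are independent given $(\alpha,\omega_1,\ldots,\omega_k)$, with probit probabilities $\Phi(\alpha+\theta_0'Z_i)$. Let $\theta_0$ be known, and let the law of $(\alpha,\omega_1,\ldots,\omega_k)$ be unrestricted. At the true law, assume that*

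- *$\lambda_0$ and the density of the $\omega$'s are bounded away from $0$ and $\infty$;*
- *$\alpha$ is bounded and has a conditional Lebesgue density given the $\omega$'s;*
- *$\theta_0'Z$ has no atoms under $\nu$.*

*Then, for every $k$, the nuisance scores are dense in $L_0^2$, and the information for $\beta_0$ is zero.*

The proofs rest on inverting the observation scheme for a single subject. Write $\lambda$, $\bar F$ and $f$ for the hazard, survival and density functions of $T^{(1)}$ given $Z=z$.

Let $h=(h^0,h^1)$ be a signed density of $(\omega,\xi)$, where the superscript is the value of $\xi$, and put $h^+=h^0+h^1$. A subscript will denote the value of $\epsilon$. A bar on $h$ denotes the mass of $\{U\ge t\}$ at a given $z$.

The induced signed density $q=Ah$ of the observation has five components. The first four are functions of $(z,t)$, and the fifth is a function of $z$:

| Status | Component |
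|---|---|
| censored before time 1 | $q_c=\bar Fh_0^+$ |
| known cause of interest | $q_1=f\bar h^1$ |
| known other cause | $q_2=\bar Fh_1^1$ |
| unknown cause | $q_?=f\bar h^0+\bar Fh_1^0$ |
| alive at time 1 | $q_*=\bar F(1)h^+(z,1,0)$ |

Let $\mathcal H$ be the $L^2$ space of such $q$, with respect to $\nu\times dt$ and $\nu$. Let $\bar q$ be the mass of $\{X\ge t\}$, so that $\bar q=\bar F\bar h^+$ when $q=Ah$. The density $p=A^{\otimes k}g$ of an institution's data is bounded away from $0$ and $\infty$.

With $H^1$ the Sobolev space on $(0,1)$, put

$$\mathcal E=L^2(\nu\times dt)\times L^2(\nu\times dt),\qquad\mathcal E_1=L^2(\nu;H^1)\times L^2(\nu\times dt).$$

The map $Bh^\xi=(\bar h^\xi,h_1^\xi)$ is an isomorphism of $L^2(\mu)$ onto $\mathcal E_1$. Define

$$\mathsf Pq=\left(\frac{q_1}{f},\frac{q_2}{\bar F}\right),\qquad\mathsf Qq=\left(\frac{\bar q}{\bar F},\frac{q_1+q_2+q_?-\lambda\bar q}{\bar F}\right).$$

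Direct substitution gives

$$\mathsf PAh=Bh^1,\qquad\mathsf QAh=Bh^+. \tag{3.3}$$

Lemma 2 at the end of the section shows that $(\mathsf P,\mathsf Q)$ is invertible.

*Proof of Theorem 3.1.* Mark by a tilde the quantities computed from $(\beta,e^\gamma\lambda_0)$, and put $R_1=f/\tilde f$ and $R_2=\bar F/\tilde{\bar F}$. Then

$$\tilde{\mathsf P}p=(R_1\bar g^1,\;R_2g_1^1),\qquad\tilde{\mathsf Q}p=\bigl(R_2\bar g^+,\;R_2\{g_1^++(\lambda-\tilde\lambda)\bar g^+\}\bigr).$$

Both belong to $\mathcal E_1$, so we may define $\tilde g^1=B^{-1}\tilde{\mathsf P}p$ and $\tilde g^+=B^{-1}\tilde{\mathsf Q}p$. By (3.3) and Lemma 2, $\tilde A\tilde g=p$. In particular, $\tilde g$ has total mass one.

As $(\beta,\gamma)\to(\beta_0,0)$, the functions $R_1$ and $R_2$ tend uniformly to one, and their derivatives in $t$ tend uniformly to zero. Hence $\tilde g\to g$ uniformly, and $\tilde g$ is eventually regular. □

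*Proof of Theorem 3.2.* Cross-products are unbiased for every $g$, so $\mathcal C\perp\mathcal T_g$. Conversely, let $s\in L_0^2$ be orthogonal to $\mathcal C$, and put $q=sp\in\mathcal H^{\otimes k}$. We must show that $s\in\mathcal T_g$.

For $y\in\mathcal H$, we have

$$\int P_\varphi\,y=\langle\mathsf Py,\varphi^\dagger\rangle_{\mathcal E},\qquad\int Q_\varphi\,y=\langle\mathsf Qy,\varphi^\dagger\rangle_{\mathcal E},$$

where $\varphi^\dagger=(f\varphi_1+f\varphi_2,\bar F\varphi_2)$. The functions $\varphi^\dagger$ are dense in $\mathcal E$. Orthogonality to (3.1) therefore means that

$$(\mathsf P_i\mathsf Q_l-\mathsf Q_i\mathsf P_l)q=0\qquad(i\ne l), \tag{3.4}$$

where a subscript indicates the subject on which an operator acts.

Let $L_r$ and $\Pi_r$ be as in Lemma 2, and put $h_r=L_r^{\otimes k}q$. This function is bounded, and $A^{\otimes k}h_r=(AL_r)^{\otimes k}q\to q$.

Consider the value of $h_r$ at $(\xi_i,\xi_l)=(1,0)$ minus its value at $(0,1)$. By (3.7) below, this difference is obtained by applying $B^{-1}\Pi_r$ in coordinates $i$ and $l$, and $L_r$ in the others, to

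$$\{\mathsf P_i(\mathsf Q-\mathsf P)_l-(\mathsf Q-\mathsf P)_i\mathsf P_l\}q.$$

The last expression vanishes by (3.4). Thus $h_r$ is exchangeable.

Since $A$ preserves mass, $\int h_r\to\int q=0$. The scores in the directions $h_r-(\int h_r)g$ therefore converge to $q/p=s$. □

*Proof of Theorem 3.3.* We first identify the efficient influence functions. Let $s_{b,\gamma}$ be the score of the path $(\beta_0+\eta b,(1+\eta\gamma)\lambda_0,g)$. It is a conditional expectation of the full-data score, so its definition extends continuously from bounded $\gamma$ to $\gamma\in L^2[0,1]$. Let $\mathcal T$ be the closed span of these scores and $\mathcal T_g$.

Differentiating $Em=0$ along the path gives

$$E(s_{b,\gamma}m)=-\dot m'b-\int\bar\kappa_m\gamma\,d\Lambda_0. \tag{3.5}$$

The components of $\psi$, and $\zeta(\kappa)$, belong to $\mathcal C$. Applying (3.5) to them gives

$$E(s_{b,\gamma}\psi)=b,\qquad E\{s_{b,\gamma}\zeta(\kappa)\}=\int\kappa\gamma\,d\Lambda_0.$$

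Thus $\psi$ and $\zeta(1_{[0,t]})$ are gradients of $\beta_0$ and $\Lambda_0(t)$, and every $\tilde m$ is orthogonal to $\mathcal T$.

Conversely, let $s\in L_0^2$ be orthogonal to $\tilde m_1,\tilde m_2,\ldots$, and put $b=E(s\psi)$. The map $\zeta$ is bounded from $L^2[0,1]$ to $L_0^2$. Hence there is $\gamma\in L^2[0,1]$ with $E\{s\zeta(\kappa)\}=\int\kappa\gamma\,d\Lambda_0$ for all $\kappa$. By (3.5),

$$E\{(s-s_{b,\gamma})m_r\}=E(s\tilde m_r)=0\qquad\text{for all }r. \tag{3.6}$$

Theorem 3.2 gives $s-s_{b,\gamma}\in\mathcal T_g$, so that $s\in\mathcal T$. The $\tilde m_r$ therefore span a dense subspace of $\mathcal T^\perp$. The efficient influence function $\psi^*$ is the residual of $\psi$ after projection on this subspace.

Put $\psi_r=\psi-D_r\tilde{\mathbf m}$. The matrix $D_r$ minimizes $E|\psi-D\tilde{\mathbf m}|^2+r^{-1}\operatorname{tr}DD'$. Comparison with any fixed finite combination of the $\tilde m$'s shows that $\limsup E|\psi_r|^2\le E|\psi^*|^2$. Since $\psi_r-\psi^*\perp\psi^*$, we obtain $\psi_r\to\psi^*$ in $L^2$.

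We turn to the estimator, first with $r$ fixed. For a listed $m$, the function $\kappa_m(t)$ is a sum of two terms. Each is a bounded function of the data multiplied by $Y_i(t)$ or $Y_l(t)$ and by a power of $t$. The average of $\kappa_m$ over institutions thus converges uniformly to $\bar\kappa_m$ and has bounded variation.

Now use Theorem 2.1, a Taylor expansion in $\beta$, and the argument for (2.4) with $J^{1/2}(\hat\Lambda-\Lambda_0)$ in place of $\mathbb M$. They give

$$J^{-1/2}\sum_j\mathbf m_j(\hat\beta,\hat\Lambda)=J^{-1/2}\sum_j\tilde{\mathbf m}_j+o_p(1).$$

The estimated versions of $\psi$ and $\tilde{\mathbf m}$ converge uniformly in the data, as $\hat h_e$ did in Section 2. The inverse in $D_r$ has norm at most $r$, so $\hat D_r-D_r=o_p(1)$. Consequently $\hat\beta_r$ is asymptotically linear with influence function $\psi_r$.

These arguments allow the law to change with $J$. The remainder is therefore uniformly small over all laws that satisfy the boundedness condition with a given $K$. Choose $J_1<J_2<\cdots$ so that, for $J\ge J_r$ and $K=r$, the normalized remainder for $\hat\beta_r$ exceeds $1/r$ with probability at most $1/r$. Let $r(J)=\max\{r:J_r\le J\}$.

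At any fixed regular triple, the remainder for $\hat\beta_{r(J)}$ is then $o_p(1)$. Also $J^{-1/2}\sum_j(\psi_{r(J)}-\psi^*)_j\to0$ in $L^2$, which proves the assertion for $\beta_0$. The same proof applies to $\hat\Lambda_r(t)$. Its remainders are uniform in $t$, so one sequence $r(J)$ serves for all the estimators. □

*Proof of Theorem 3.4.* Put $x_i=\theta_0'Z_i$. Almost surely, the sums $\sum_{i\in S}x_i$ over the subsets $S$ of $\{1,\ldots,k\}$ are distinct. As $\alpha\to-\infty$,

$$\log\prod_{i\in S}\Phi(\alpha+x_i)=-\tfrac12|S|\alpha^2-\alpha\sum_{i\in S}x_i+O(\log|\alpha|).$$

The ratio of any two of these $2^k$ products thus tends to $0$ or $\infty$, so they are linearly independent. Being analytic, they remain independent on every set of positive measure. The same holds for the $2^k$ functions $\alpha\mapsto\Pr(\xi\mid\alpha,\omega)$, which have the same span. Here $\xi$ and $\omega$ denote the vectors for the institution.

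Let $s\in L_0^2$ be orthogonal to all the nuisance scores. Then

$$0=E(s\mid\alpha,\omega)=\sum_\xi E(s\mid\omega,\xi)\Pr(\xi\mid\alpha,\omega).$$

It follows that $E(s\mid\omega,\xi)=0$, so $s$ annihilates the range of $A^{\otimes k}$. This range is dense by Lemma 2, and hence $s=0$. □

**Lemma 2.** *The map $(\mathsf P,\mathsf Q)$ is an isomorphism of $\mathcal H$ onto $\mathcal E\times\mathcal E_1$. There are bounded operators $\Pi_r:\mathcal E\to\mathcal E_1$ of finite rank such that the operators $L_r$ defined by*

$$(L_rq)^1=B^{-1}\Pi_r\mathsf Pq,\qquad(L_rq)^0=B^{-1}\Pi_r(\mathsf Q-\mathsf P)q \tag{3.7}$$

*take values in the bounded functions and satisfy $(AL_r)^{\otimes k}\to I$ strongly.*

*Proof.* Both $f$ and $\bar F$ are bounded away from $0$ and $\infty$, and $\bar F$ is uniformly Lipschitz in $t$. Thus $(\mathsf P,\mathsf Q)$ is bounded. Its inverse sends $(y_1,y_2,y_3,y_4)$ to

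$$q_1=fy_1,\qquad q_2=\bar Fy_2,\qquad q_?=fy_3+\bar Fy_4-q_1-q_2,$$

$$q_c=-\partial_t(\bar Fy_3)-q_1-q_2-q_?,\qquad q_*=\bar F(1)y_3(\cdot,1),$$

and this map is also bounded.

Let $\Pi_r$ project each component on the span of the functions $b(z)\cos(\pi at)$, where $b$ is a polynomial of degree at most $r$ and $a=0,\ldots,r$. The cosines form an orthogonal basis of both $L^2(0,1)$ and $H^1$, with the same expansion coefficients. Hence $\Pi_r\to I$ strongly in both $\mathcal E$ and $\mathcal E_1$. The range of $B^{-1}\Pi_r$ consists of bounded functions.

By (3.3), $(\mathsf P,\mathsf Q)AL_rq=(\Pi_r\mathsf Pq,\Pi_r\mathsf Qq)$. Therefore $AL_r\to I$ strongly, with uniformly bounded norms, and the tensor powers converge as well. □

## 4. Cox regression under Type I missingness

Under Type I missingness there is one failure time $T_i$, and $\omega_i=(Z_i,C_i)$. The indicator $\delta_i=1_{(T_i\le C_i)}$ is observed when $\xi_i=1$, and $\xi_i$ itself is always observed. Let $N_i(t)=1_{(X_i\le t)}$ and $N_i^u=\delta_iN_i$. Theorem 2.1 holds with the same proof if we take

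$$N_i^*=\xi_iN_i^u,\qquad u_i=1,\qquad v_i=(n_j-1)^{-1}\sum_{l\ne i}\xi_l.$$

In this case we can say exactly how much is lost by allowing the institutions to differ when in fact they do not. The model is scheme (R), and $R=k^{-1}\sum_i\xi_i$ is the fraction of an institution's subjects whose status is known. Call a law *homogeneous* if

- the $\omega_i$ are independent and identically distributed, with covariate law $\nu$, and are independent of the $\xi$'s;
- $ER>0$;
- $\lambda_0$ and the censoring hazard $\lambda^c(t\mid z)$ are bounded away from $0$ and $\infty$ on $(0,1)$, and subjects still at risk are censored at time 1.

Put $\pi=\lambda/(\lambda+\lambda^c)$ and

$$w_x(t,z)=\frac{x}{1-\pi(t,z)+x\pi(t,z)},\qquad0\le x\le1.$$

For a weight function $w$, define

$$\mathcal I(w)=E\int_0^1(Z-\bar z_w)^{\otimes2}\,wY\lambda\,dt,\qquad\bar z_w=\frac{E(wY\lambda Z)}{E(wY\lambda)}.$$

**Theorem 4.1.** (i) *At a homogeneous law, the information for $\beta_0$ per subject is $\mathcal I(\bar w)$, where $\bar w=E\,w_R$. For $k\ge2$, it is attained by the estimator (3.2), with the cross-products replaced by*

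$$1_{(R=x)}\int_0^1\varphi(Z_i,t)\{\xi_idN_i^u-RY_ie^{\beta'Z_i}d\Lambda\}\quad\text{and}\quad1_{(R=x)}(\xi_i-R)\varphi(Z_i,X_i), \tag{4.1}$$

*where $\varphi$ ranges over the monomials, $i\le k$ and $x\in\{0,1/k,\ldots,1\}$.*

(ii) *Suppose that the $\xi_i$ are independent with mean $\rho$, and denote the information by $\mathcal I_k$. Then $\mathcal I_1=\rho\,\mathcal I(1)$, and $\mathcal I_k$ increases to $\mathcal I_\infty=\mathcal I(w_\rho)$. If $\rho\ge1/2$, then*

$$\mathcal I_k-\mathcal I_1\ge\frac{k-1}{k}\,(\mathcal I_\infty-\mathcal I_1).$$

**Remarks.** (1) In part (ii), $\bar w$ is the $k$th Bernstein polynomial of $x\mapsto w_x$, evaluated at $\rho$. The lower end $\mathcal I_1$ is the complete-case information. The proof below, with $\rho$ in place of $R$, shows that $\mathcal I_\infty$ is the information when the subjects are known to be identically distributed with a common missing probability.

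(2) Suppose that at most half of the indicators are missing. Then institutions of size two already retain at least half of the possible gain over the complete-case analysis, and institutions of size ten retain at least 90 percent.

*Proof of Theorem 4.1.* All integrals in this proof are over $(0,1)$. Let $G_i=(Z_i-\bar z_{\bar w})/(1-\pi_i+R\pi_i)$, where $\pi_i=\pi(t,Z_i)$, and put

$$S^*=\sum_{i=1}^k\int G_i\{\xi_idN_i^u-RY_i\lambda_idt-\pi_i(\xi_i-R)dN_i\}.$$

Let $M_i^u$ and $M_i^c$ be the failure and censoring martingales. Since $\pi_i(\lambda_i+\lambda_i^c)=\lambda_i$,

$$S^*=\sum_i\int G_i\{\xi_idM_i^u-\pi_i(\xi_i-R)(dM_i^u+dM_i^c)\}. \tag{4.2}$$

Keep $G_i$ and $\pi_i$ fixed, and let the law of the $\omega$'s and $\xi$'s vary in the model. The term $\int G_i\xi_idM_i^u$ still has mean zero. So does the second term, because $\xi_i$ has mean $R$ given $R$, the $\omega$'s and the $T$'s. Thus $S^*\perp\mathcal T_g$. Differentiation as in (3.5) gives

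$$E(s_{b,\gamma}S^*)=kE\int(Z-\bar z_{\bar w})(b'Z+\gamma)\,\bar wY\lambda\,dt=k\,\mathcal I(\bar w)\,b.$$

Hence $S^*$ is orthogonal to all the nuisance scores.

Next, multiply the failure and censoring hazards by $1+\eta\varphi$ and $1+\eta\chi$. The score of one subject is

$$\xi\left\{\int\varphi\,dM^u+\int\chi\,dM^c\right\}+(1-\xi)\int\{\pi\varphi+(1-\pi)\chi\}(dM^u+dM^c).$$

The function $\chi$ may depend on $R$, since this preserves exchangeability. Take $\varphi=b'(Z-\bar z_{\bar w})$ and $\chi=-\pi(1-R)\,b'G$. Then

$$\varphi=(1-\pi+R\pi)\,b'G,\qquad\pi\varphi+(1-\pi)\chi=\pi R\,b'G.$$

Comparison with (4.2) shows that the score of the institution is $b'S^*$. Thus $S^*$ is the score for $\beta$ plus a nuisance score. It is therefore the efficient score, and its variance is $k\mathcal I(\bar w)$.

For attainment, note that the functions (4.1) are unbiased throughout the model. Their closed span contains the components of $\psi^*=\{k\mathcal I(\bar w)\}^{-1}S^*$. Let $s$ be orthogonal to all the corresponding $\tilde m$, and choose $b$ and $\gamma$ as in (3.6). Then $s-s_{b,\gamma}\perp\psi^*$, so that

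$$E(s\psi^*)=E(s_{b,\gamma}\psi^*)=b=E(s\psi).$$

Hence $\psi-\psi^*$ lies in the closed span of the $\tilde m$. The rest of the proof of Theorem 3.3 applies unchanged.

For (ii), observe that

$$b'\mathcal I(w)b=\min_{a(\cdot)}E\int\{b'Z-a(t)\}^2\,wY\lambda\,dt.$$

Thus $\mathcal I$ is increasing and concave in $w$. For $k=1$ we have $\bar w=\rho$. The function $x\mapsto w_x$ is concave, and sample means form a reversed martingale. Therefore $\bar w$ increases with $k$ to $w_\rho$.

Finally, $w_x-x=x(1-x)\pi/(1-\pi+x\pi)$. For $k\ge2$, this gives

$$\bar w-\rho=\frac{k-1}{k}\,\rho(1-\rho)\,E\frac{\pi}{1-\pi+\pi(1+N)/k},$$

where $N$ is binomial with parameters $k-2$ and $\rho$. If $\rho\ge1/2$, then $E(1+N)/k\le\rho$. Jensen's inequality yields $\bar w-\rho\ge k^{-1}(k-1)(w_\rho-\rho)$. The stated bound follows from the monotonicity and concavity of $\mathcal I$. □

## 5. Discussions

The method depends on model (1.1) holding across institutions. Everything else may differ among them: the covariates, the follow-up, the competing mortality and the chance of learning a cause of death. If the baseline hazard also varies freely between institutions, there is no common $\Lambda_0$ to estimate, and the stratified version of (1.2) is the natural starting point.

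The estimators of Section 2 cover arbitrary institution sizes, but the efficiency theory assumes a common size and does not cover model (2.5). Under Type II missingness, the bound is characterized and attained, but we have no closed form for it. The sequence $r(J)$ in Theorem 3.3 is not explicit. For any fixed $r$, however, the construction of $D_r$ ensures that the asymptotic variance of $\hat\beta_r$ is no larger than that of $\hat\beta$. We have not examined finite-sample performance by simulation.

## References

[1] Andersen, P. K. and Gill, R. D. (1982). Cox's regression model for counting processes: A large sample study. *Ann. Statist.* **10** 1100–1120.

[2] Aronow, P. M., Samii, C. and Assenova, V. A. (2015). Cluster-robust variance estimation for dyadic data. *Political Analysis* **23** 564–577.

[3] Bakoyannis, G., Zhang, Y. and Yiannoutsos, C. T. (2020). Semiparametric regression and risk prediction with competing risks data under missing cause of failure. *Lifetime Data Anal.* **26** 659–684.

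[4] Bickel, P. J., Klaassen, C. A. J., Ritov, Y. and Wellner, J. A. (1993). *Efficient and Adaptive Estimation for Semiparametric Models*. Johns Hopkins Univ. Press.

[5] Bonhomme, S. (2012). Functional differencing. *Econometrica* **80** 1337–1385.

[6] Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. *J. Econometrics* **34** 305–334.

[7] Chamberlain, G. (2010). Binary response models for panel data: Identification and information. *Econometrica* **78** 159–168.

[8] Cox, D. R. (1972). Regression models and life-tables. *J. Roy. Statist. Soc. Ser. B* **34** 187–220.

[9] Gao, G. and Tsiatis, A. A. (2005). Semiparametric estimators for the regression coefficients in the linear transformation competing risks model with missing cause of failure. *Biometrika* **92** 875–891.

[10] Gijbels, I., Lin, D. and Ying, Z. (2007). Non- and semi-parametric analysis of failure time data with missing failure indicators. *IMS Lecture Notes Monogr. Ser.* **54** 203–223.

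[11] Goetghebeur, E. and Ryan, L. (1995). Analysis of competing risks survival data when some failure types are missing. *Biometrika* **82** 821–833.

[12] Janson, S. (1988). Normal convergence by higher semiinvariants with applications to sums of dependent random variables and random graphs. *Ann. Probab.* **16** 305–312.

[13] Kwon, Y., Kim, J. K., Paik, M. C. and Kim, H. (2018). A robust calibration-assisted method for linear mixed effects model under cluster-specific nonignorable missingness. *Statist. Sinica* **28** 1907–1928.

[14] Liang, K.-Y. (1987). Extended Mantel–Haenszel estimating procedure for multivariate logistic regression models. *Biometrics* **43** 289–299.

[15] Lin, D. Y., Wei, L. J., Yang, I. and Ying, Z. (2000). Semiparametric regression for the mean and rate functions of recurrent events. *J. Roy. Statist. Soc. Ser. B* **62** 711–730.

[16] Mantel, N. and Haenszel, W. (1959). Statistical aspects of the analysis of data from retrospective studies of disease. *J. Natl. Cancer Inst.* **22** 719–748.

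[17] Nan, B., Emond, M. J. and Wellner, J. A. (2004). Information bounds for Cox regression models with missing data. *Ann. Statist.* **32** 723–753.

[18] Robins, J., Breslow, N. and Greenland, S. (1986). Estimators of the Mantel–Haenszel variance consistent in both sparse data and large-strata limiting models. *Biometrics* **42** 311–323.

[19] Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. *J. Amer. Statist. Assoc.* **89** 846–866.

[20] Skinner, C. J. and D'Arrigo, J. (2011). Inverse probability weighting for clustered nonresponse. *Biometrika* **98** 953–966.

[21] Zhou, W., Bakoyannis, G., Zhang, Y. and Yiannoutsos, C. T. (2023). Semiparametric marginal regression for clustered competing risks data with missing cause of failure. *Biostatistics* **24** 795–810.
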